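# Optimal reweighting of nested importance samples: exact error limits and the role of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested importance sampler draws the variables of interest and the nuisance variables from the prior, evaluates the likelihood, and averages. When the nuisance variables affect $d$ observed coordinates, it can need exponentially many samples in $d$. We ask whether the fault lies with the samples or with the averaging, and we determine the smallest error that any use of the same likelihood values can achieve. Consider linear and Gaussian models with random observations and signal-to-noise ratio at most $L$ in every direction. With $d^k\ll n\ll d^{k+1}$ likelihood evaluations, the minimax $L^2$ error for a posterior mean converges to
$$\sqrt{\frac{L}{1+L}}\left(\frac{\sqrt{1+L}-1}{\sqrt{1+L}+1}\right)^{k}.$$
We also find the exact limit when $n\sim cd^k$. Every fixed accuracy therefore has a polynomial cost, and we identify its degree and leading constant. The optimal weights are explicit. A variant with positive weights has polynomial cost for bounded test functions, and it extends to non-Gaussian priors and nonlinear signals.

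## 1. Introduction

In many Bayesian models a few variables are of interest and the others have to be integrated out. Nested importance sampling (IS) does this with very little knowledge of the model. It only needs to simulate the latent variables and to evaluate the likelihood at the simulated points. This paper studies how much those evaluations reveal about the posterior distribution.

### 1.1. Motivation and background

Let $X$ be the state of interest, $Z$ the nuisance variable and $Y$ the observation, with dimensions $d_x$, $d_z$ and $d_y$. The nested sampler draws $N$ states and, for each of them, $M$ nuisance samples. It weights each state by the mean of its $M$ likelihood values. This mean is unbiased for the marginal likelihood of the state, a property that also underlies IS$^2$ [19] and particle Markov chain Monte Carlo [3].

The mean is only one function of the likelihood values. We ask: *what is the best approximation of a posterior expectation that can be computed from the same $NM$ evaluations?*

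### 1.2. Impact of dimension

González, Elvira and Míguez [12] bound the error of the nested sampler when $Y$ is generated by the model. Their bounds involve the link function, which is the density of the posterior of $(X,Z)$ with respect to its prior. For fixed $d_y$, they give conditions under which the bounds grow polynomially with $d_z$. In [13] they show that, for standard IS with a non-atomic prior, the norm of the link function determines the best constant in the $N^{-1/2}$ bound, up to constant factors.

When $d_y$ grows with $d_z$, this norm is typically exponential in the dimension [2] and the weights collapse [5]. Chatterjee and Diaconis [8] locate the sample size that IS needs at the exponential of a Kullback–Leibler (KL) divergence. All these results concern the usual weights. Block and Shetty [7] give tight bounds for arbitrary estimators of a normalising constant, over classes defined by the tails of the density ratio. Those classes do not use the structure of a model. Polynomial cost can be obtained by moving the particles [6], but this requires new likelihood evaluations at adaptively chosen points.

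### 1.3. Extrapolation and polynomial methods

Our estimators raise the likelihood to a power $\beta$ and extrapolate from $\beta=0$ to $\beta=1$. This idea is old. It appears as the cumulant expansion in free energy calculations [21, 14], and Kunikeev and Kim [16] use it to continue Monte Carlo averages to nearby temperatures. With exactly computed coefficients, it is the basis of Barvinok's interpolation method [4].

Several other ingredients have precedents. Polynomial approximation and its dual give sharp rates in functional estimation [20], and [15] uses polynomial approximations of an inverse covariance matrix. Worst-case spectra placed at the extrema of a polynomial come from the complexity theory of linear equations [17]. Risks that drop at the sample sizes $d,d^2,\ldots$ occur in kernel regression [10]. To our knowledge, the minimax error of reweighting prior samples has not been determined before, even in the Gaussian case.

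### 1.4. Contributions

We first consider the linear and Gaussian models of [12] with $d_y=d\to\infty$. With any subexponential budget, the nested sampler can do worse than an estimator that ignores the data (Proposition 3.1). Our main result (Theorem 3.2 and Corollary 3.3) gives the exact limit of the minimax error at polynomial budgets. Each factor of $d$ in the budget is worth one step of a Chebyshev-type iteration for the linear system that defines the posterior mean.

We then allow an arbitrary prior and a nonlinear dependence on $X$. We replace the inner mean by a combination of sample cumulants of the log-likelihood. The resulting error bound (Theorem 4.1) involves the link function of $X$ alone, and the nuisance variables cost only a polynomial factor. For bounded test functions in linear and Gaussian models, this algorithm has the optimal rate (Proposition 5.1).

### 1.5. Outline of the paper

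Section 2 describes the model and the algorithms. Section 3 treats linear and Gaussian models, and Section 4 treats general signals. Two special cases are worked out in Section 5, and Section 6 concludes. The proofs are in the appendices.

### 1.6. Summary of notation

- $\nu(f)$ is the integral of $f$ with respect to $\nu$, and $B(\mathcal X)$ is the space of bounded measurable functions on $\mathcal X$.
- $\|\cdot\|_p$ is the $L^p$ norm of a random variable (r.v.), $|\cdot|$ is the Euclidean norm, and $\preceq$ is the Loewner order.
- $[\beta^j]\varphi$ is the $j$-th Taylor coefficient of $\varphi$ at $0$. For a polynomial $p$ we write it as $p_j$.
- $a\ll b$ means that $a/b\to0$ as $d\to\infty$.

## 2. Nested importance samplers

### 2.1. Model

As in [12], a model is a triple $\mathcal M=(\pi_0,\kappa,g)$. The state has law $\pi_0$, the nuisance variable has conditional law $\kappa(x,\mathrm dz)$, and $g_y(x,z)>0$ is proportional to the conditional density of $Y$. The marginal likelihood of the state and the posterior law are
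$$l_y(x)=\int g_y(x,z)\,\kappa(x,\mathrm dz),\qquad \pi_y(\mathrm dx)=\frac{l_y(x)\pi_0(\mathrm dx)}{\pi_0(l_y)}.$$
The observation $Y$ is generated by the model, independently of the Monte Carlo samples. Error norms average over both.

### 2.2. Nested importance sampler

**Algorithm 1** (standard nested importance sampler).

1. Draw $x^1,\dots,x^N$ i.i.d. from $\pi_0$.
2. For each $i$, draw $z^{i1},\dots,z^{iM}$ i.i.d. from $\kappa(x^i,\cdot)$ and compute $W^{ij}=\log g_Y(x^i,z^{ij})$.
3. Output $\pi^{N,M}=\sum_iw^i\delta_{x^i}$, with normalised weights $w^i\propto\sum_je^{W^{ij}}$.

We call $\mathcal D=(x^i,W^{ij})_{i\le N,\,j\le M}$ the *record* of the sampler. An *estimator with budget $n$* is a choice of $N,M$ with $NM\le n$, together with a measurable, possibly randomised, function of $(Y,\mathcal D)$. It may depend on the class of models under study, but not on the individual model.

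### 2.3. Extrapolated weights

Let $q$ be a polynomial of degree at most $k-1$. For a function $\varphi(\beta)$ that is analytic near $0$, define
$$\mathcal T_q\varphi:=\varphi(0)+\sum_{j=1}^k(-1)^{j-1}q_{j-1}\,[\beta^j]\varphi,\qquad\text{so that}\qquad \mathcal T_q\Big\{\frac{\beta}{1+\beta s}\Big\}=q(s).\tag{1}$$
If $q(s)$ is close to $1/(1+s)$, then $\mathcal T_q$ approximates evaluation at $\beta=1$ on mixtures of the functions $\beta/(1+\beta s)$. The next two algorithms change only step 3 of Algorithm 1.

**Algorithm 2** (signed weights). Take $M=1$ and output $\sum_iw^i\delta_{x^i}$ with
$$w^i=\mathcal T_q\bigg\{\frac{e^{\beta W^{i1}}}{\sum_{l=1}^Ne^{\beta W^{l1}}}\bigg\}.$$

**Algorithm 3** (positive weights). Output $\hat\pi^{N,M}=\sum_iw^i\delta_{x^i}$ with normalised weights $w^i\propto\hat l(x^i)$, where
$$\log\hat l(x^i)=\mathcal T_q\bigg\{\log\frac1M\sum_{j=1}^Me^{\beta W^{ij}}\bigg\}.$$

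Both sets of weights sum to one and are unchanged if $g_y$ is multiplied by a constant. They are computed from the first $k$ powers of the $W^{ij}$, in $\mathcal O(NM)$ operations for fixed $k$.

## 3. Linear and Gaussian models

### 3.1. The model

Let $Z=HX+U$ and $Y=AX+BZ+V$, as in [12, Section 3]. After affine changes of variables, $X$, $U$ and $V$ are independent standard Gaussian vectors. With $T=A+BH$ and $u=z-Hx$,
$$Y=TX+BU+V,\qquad \log g_y(x,z)=-\tfrac12|y-Tx-Bu|^2.$$
The covariance of $Y$ is $I+\Gamma$, where $\Gamma=TT^\top+BB^\top$.

Fix $L>0$. Let $\mathcal L(d,L)$ be the class of these models with $d_y=d$ and $\Gamma\preceq LI$, with no restriction on $d_x$ or $d_z$. We estimate the posterior mean of the first coordinate of $X$, written $\pi_Y(x_1)$. The minimax error over estimators $\hat\theta$ with budget $n$ is
$$\mathcal R(n,d):=\inf_{\hat\theta}\ \sup_{\mathcal M\in\mathcal L(d,L)}\|\hat\theta-\pi_Y(x_1)\|_2 .$$
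We use the notation
$$\omega(\lambda)=\frac{\lambda}{1+\lambda},\qquad\rho=\frac{\sqrt{1+L}-1}{\sqrt{1+L}+1},\qquad E_k=\sqrt{\omega(L)}\,\rho^k,\qquad v=L+\tfrac32L^2 .$$
The estimator $\hat\theta=0$ has worst-case error $E_0$. The standard sampler does worse.

**Proposition 3.1.** *There are models $\mathcal M^d\in\mathcal L(d,L)$ such that, whenever $\log(NM)\ll d$, Algorithm 1 satisfies*
$$\liminf_{d\to\infty}\|\pi^{N,M}(x_1)-\pi_Y(x_1)\|_2\ge\sqrt{1+E_0^2}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** Gaussian integration along each eigendirection of $\Gamma$ shows that the constant $K_2$ of [12] equals $\det(I+\Gamma)$, which can be as large as $(1+L)^d$. This value corrects the expression in [12, Section 5.1]. We do not use it below.

### 3.2. The optimal error

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(-1)=1$. For $k\ge1$ define
$$\Phi_k(\sigma^2):=\min_{p\in\mathcal P_k}\Big\{\max_{0\le\lambda\le L}\omega(\lambda)p(\lambda)^2+\sigma^2p_k^2\Big\}.\tag{2}$$

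**Theorem 3.2.** *Let $k\ge1$ and suppose that $n/d^k\to c\in(0,\infty)$. Then*
$$\lim_{d\to\infty}\mathcal R(n,d)^2=\Phi_k(\sigma^2),\qquad\text{where }\ \sigma^2=\frac{v^k}{k!\,c}.$$
*The limit is attained by Algorithm 2 with $N=n$ and $q(\lambda)=(1-p(\lambda))/(1+\lambda)$, where $p$ is a minimiser in (2).*

*Proof.* See Appendix C. ∎

**Corollary 3.3.**

1. *If $k\ge0$ and $d^k\ll n\ll d^{k+1}$, then $\mathcal R(n,d)\to E_k$.*
2. *If $k\ge 1$ and $E_k<\epsilon<E_{k-1}$, then the smallest $n$ with $\mathcal R(n,d)\le\epsilon$ is asymptotic to $(vd)^k/(k!\,\sigma^2)$, where $\sigma^2$ is the unique solution of $\Phi_k(\sigma^2)=\epsilon^2$.*

*Proof.* See Appendix C.5. ∎

**Remark 2.** For $L=1$, budgets $d^{1/2}$, $d^{3/2}$ and $d^{5/2}$ give limiting errors of about $0.707$, $0.121$ and $0.021$. The limiting worst-case error of Algorithm 1 exceeds $1.22$ at every subexponential budget.

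**Remark 3.** The posterior mean is $T^\top b$, where $(I+\Gamma)b=Y$. Without sampling noise, Algorithm 2 returns $T^\top q(\Gamma)Y$. The vector $q(\Gamma)Y$ is the $k$-th iterate of a polynomial method for this linear system, and $\rho$ is the Chebyshev rate for condition number $1+L$. The algorithm carries out these $k$ steps without access to any of the matrices.

**Remark 4.** The record omits the samples $z^{ij}$, which Algorithm 1 uses only through $W^{ij}$. If they are disclosed, $\mathcal O((d_x+d_z)^2)$ evaluations identify the quadratic function $\log g_Y$. This gives no gain uniformly over $d_z$: Theorem 3.2 and Corollary 3.3 remain true for estimators that also see every $z^{ij}$ (Appendix C.6).

## 4. General signals with random observations

Now let $\pi_0$ be arbitrary, and let $Z=H(X)+U$ and $Y=A(X)+BZ+V$ for measurable maps $H$ and $A$. With $h=A+BH$, the model and our assumption on it are
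$$Y=h(X)+BU+V,\qquad S:=BB^\top\preceq LI,\tag{3}$$
where $U$ and $V$ are standard Gaussian and $X,U,V$ are independent. The marginal link function, its Bochner constant and the mutual information are
$$\bar\ell_y=\frac{l_y}{\pi_0(l_y)},\qquad\bar K=\mathbb E\|\bar\ell_Y\|_{L^2(\pi_0)},\qquad\mathcal I=\mathbb E\,\mathrm{KL}(\pi_Y\|\pi_0).$$
Jensen's inequality gives $\mathcal I\le2\log\bar K$. The constant $\bar K$ is the one that would govern the $L^1$ error if $Z$ were integrated out exactly [12, Section 6].

Let $\mathsf C_k$ be the Chebyshev polynomial of degree $k\ge1$. Define $q$ by
$$(1+s)q(s)=\frac{\mathsf C_k(1+2/L)-\mathsf C_k(1-2s/L)}{\mathsf C_k(1+2/L)+1}.\tag{4}$$
The right-hand side vanishes at $s=-1$, so $q$ is a polynomial of degree $k-1$.

**Theorem 4.1.** *Consider model (3). Assume that $\bar K$ and $D:=d_y+\pi_0(|h|^{2k})^{1/k}$ are finite. For all $N,M\ge1$ and $f\in B(\mathcal X)$, Algorithm 3 with the polynomial (4) satisfies*
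$$\|\hat\pi^{N,M}(f)-\pi_Y(f)\|_1\le\|f\|_\infty\bigg(\frac{2\bar K}{\sqrt N}+6\sqrt{\mathcal I\rho^k}+C\sqrt{\frac{ND^k}{M}}\bigg),$$
*where $C$ depends only on $k$ and $L$.*

*Proof.* See Appendix D. ∎

**Remark 5.** Algorithm 3 need not estimate $l_Y(x)$ accurately. For fixed $k$, the error in $\log\hat l(x)$ can be of order $d_y$. Most of this error is common to all $x$ and cancels when the weights are normalised.

## 5. Special cases

### 5.1. Linear Gaussian model with bounded test functions

Fix $d_x$. Let $\mathcal R_B(n,d)$ be the supremum, over $\|f\|_\infty\le1$, of the minimax $L^2$ error for $\pi_Y(f)$ on the models in $\mathcal L(d,L)$ with this state dimension.

**Proposition 5.1.** *If $\rho^k\le1/8$ and $d^k\ll n\ll d^{k+1}$, then*
$$\tfrac34E_0\,\rho^k\le\liminf_{d\to\infty}\mathcal R_B(n,d)\le\limsup_{d\to\infty}\mathcal R_B(n,d)\le7\sqrt{d_x}\,\rho^k.$$
*The upper bound is achieved by Algorithm 3 with the polynomial (4), $N=\lfloor(n/d^k)^{1/3}\rfloor$ and $M=\lfloor n/N\rfloor$.*

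*Proof.* See Appendix E. ∎

### 5.2. Bounded signal

Suppose that $|h|\le F$ in (3). Let $X'$ be an independent copy of $X$, and put $b=h(X)-h(X')$. Since $1/\pi_0(l_y)\le\pi_0(1/l_y)$,
$$\bar K^2\le\mathbb E\,\bar\ell_Y(X)\le\mathbb E\frac{l_Y(X)}{l_Y(X')}=\mathbb E\exp\{b^\top(I+S)^{-1}b\}\le e^{4F^2}.$$
Hence $\mathcal I\le4F^2$. Given $\epsilon>0$, choose $k\ge1$ with $36F\rho^{k/2}\le\epsilon$. Theorem 4.1 then gives an error of at most $\epsilon\|f\|_\infty$ with $N=\mathcal O(1)$ and $M=\mathcal O(d_y^k)$. The constants depend only on $\epsilon$, $F$ and $L$, so the bound is uniform over the prior, $d_x$ and $d_z$.

## 6. Conclusions

In the linear and Gaussian models studied here, the exponential cost of nested IS comes from its last step. The same likelihood values determine a posterior mean to any fixed accuracy at polynomial cost, and we have found the optimal degree and constant. With positive weights, polynomial cost extends to bounded test functions, arbitrary priors and bounded nonlinear signals.

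Our results require Gaussian nuisance variables, Gaussian noise and a known bound $L$. The exact limits hold for fixed $k$ as $d\to\infty$. They describe the information carried by likelihood values at prior samples, so they do not constrain methods that know the model matrices or choose evaluation points adaptively.

## Appendix A. Proof of Proposition 3.1

The proposition follows from weight collapse [5], which we verify by the Gaussian integration by parts familiar from spin glass theory. Take $d_x=1$, $Y_1=\sqrt LX+V_1$ and $Y'=\sqrt LU+V'\in\mathbb R^{d-1}$. Let $\bar w^{ij}\propto\exp\{-\frac12|Y'-\sqrt Lu^{ij}|^2\}$ be normalised over all pairs $(i,j)$, and let $\gamma^{ij}=\langle u^{ij},Y'\rangle/|Y'|$. Conditionally on $Y'$, integration by parts in $\gamma^{ij}$ gives
$$\mathbb E\sum_{i,j}\gamma^{ij}\bar w^{ij}=\mathbb E\sum_{i,j}\bar w^{ij}(1-\bar w^{ij})\big(\sqrt L|Y'|-L\gamma^{ij}\big).$$
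Since $\mathbb E\max|\gamma^{ij}|\le\sqrt{2\log(2NM)}$, it follows that
$$\mathbb E\big[1-\max\bar w^{ij}\mid Y'\big]\le\mathbb E\Big[1-\sum(\bar w^{ij})^2\,\Big|\,Y'\Big]\le\frac{(1+L)\sqrt{2\log(2NM)}}{\sqrt L\,|Y'|}.$$
As $|Y'|^2/d\to1+L$, the largest weight tends to one in probability. Its outer index $i^*$ is independent of $(Y_1,x^1,\dots,x^N)$.

Put $g_1(x)=\exp\{-\frac12(Y_1-\sqrt Lx)^2\}$. Then
$$\pi^{N,M}(x_1)=\frac{\sum\bar w^{ij}g_1(x^i)x^i}{\sum\bar w^{ij}g_1(x^i)}.$$
The functions $g_1(x)$ and $xg_1(x)$ are bounded in terms of $Y_1$, and the law of $(Y_1,x^{i^*})$ does not depend on $d$. Therefore $\pi^{N,M}(x_1)-x^{i^*}\to0$ in probability. Since $\pi_Y(x_1)=\sqrt LY_1/(1+L)$, the error converges in law to $\mathcal N(0,1+E_0^2)$. Fatou's lemma completes the proof. ∎

## Appendix B. Extremal polynomials

The first lemma uses a classical construction of Bernstein and Szegő (see [1]).

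**Lemma B.1.** *For $k\ge0$, $\ \min_{p\in\mathcal P_k}\max_{[0,L]}\omega p^2=E_k^2$.*

*Proof.* Write $\lambda=L\sin^2(t/2)$ with $t\in[0,\pi]$. Since $L=4\rho/(1-\rho)^2$, we have $1+\lambda=|1-\rho e^{-\mathrm it}|^2/(1-\rho)^2$ and $E_0=2\sqrt\rho/(1+\rho)$. Define
$$p(\lambda)=\frac{\rho^k}{1+\rho}\cdot\frac{\sin((k+\frac12)t)-\rho\sin((k-\frac12)t)}{\sin(t/2)}.$$
This is a polynomial of degree $k$ in $\cos t$, and hence in $\lambda$. The point $\lambda=-1$ corresponds to $e^{\mathrm it}=1/\rho$, where the second fraction equals $(1+\rho)\rho^{-k}$. Thus $p\in\mathcal P_k$. Moreover,
$$\sqrt{\omega(\lambda)}\,p(\lambda)=E_k\sin\big((k+\tfrac12)t+\arg(1-\rho e^{-\mathrm it})\big).$$
The phase moves continuously from $0$ to $(k+\frac12)\pi$. So $\sqrt\omega\,p$ takes the values $\pm E_k$ with alternating signs at $k+1$ points of $(0,L]$. If some $\tilde p\in\mathcal P_k$ had a smaller maximum, then the nonzero polynomial $p-\tilde p$ would have $k$ zeros in $(0,L)$ and another at $-1$. This is impossible in degree at most $k$. ∎

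**Lemma B.2.** *The minimum in (2) is attained. For each minimiser $p$ there is a probability measure $\mu$, supported on finitely many maximisers of $\omega p^2$ in $(0,L]$, such that*
$$\int\lambda^jp\,\mathrm d\mu=0\quad(1\le j<k),\qquad\int\lambda^kp\,\mathrm d\mu=-\sigma^2p_k.\tag{5}$$
*Consequently,*
$$\int\omega p\,\mathrm d\mu=\int\omega p^2\,\mathrm d\mu+\sigma^2p_k^2=\Phi_k(\sigma^2).\tag{6}$$

*Proof.* The objective is continuous and coercive, so a minimiser exists. The set $\mathcal A$ of maximisers of $\omega p^2$ is compact and does not contain $0$.

Suppose that $(0,\dots,0,-\sigma^2p_k)$ lies outside the convex hull of $\{(\lambda^jp(\lambda))_{j=1}^k:\lambda\in\mathcal A\}$. Strict separation gives a polynomial $u$ of degree at most $k-1$ with $\lambda u(\lambda)p(\lambda)+\sigma^2p_ku_{k-1}<0$ on $\mathcal A$. Then $p+t(1+\lambda)u$ belongs to $\mathcal P_k$ and has a smaller objective for small $t>0$. This contradiction proves (5).

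For (6), write $1=p+(1+\lambda)q$, where $q_{k-1}=-p_k$. Multiply by $\omega p$, integrate, and use (5). ∎

## Appendix C. Proof of Theorem 3.2

### C.1. Preliminaries

**Lemma C.1.** *Let $\mathsf P$ be a polynomial. Let $\hat{\mathbf m}$ be the average of $n$ i.i.d. copies of a random vector $\mathbf v$ with mean $\mathbf m$. Then*
$$\|\mathsf P(\hat{\mathbf m})-\mathsf P(\mathbf m)\|_2\le\frac{C_{\mathbf v}}{\sqrt n},\qquad\|\mathsf P(\hat{\mathbf m})-\mathsf P(\mathbf m)-\nabla\mathsf P(\mathbf m)^\top(\hat{\mathbf m}-\mathbf m)\|_2\le\frac{C_{\mathbf v}}n,$$
*where $C_{\mathbf v}=C(1+\mathbb E|\mathbf v|^r)$ and $C,r$ depend only on $\mathsf P$.*

*Proof.* Expand $\mathsf P$ around $\mathbf m$. By the Marcinkiewicz–Zygmund and Hölder inequalities, each term of order $i$ has $L^2$ norm at most a constant times $(1+\mathbb E|\mathbf v|^r)n^{-i/2}$, with $r=2\deg\mathsf P$. ∎

For the lower bound we need to control Fisher informations through Laplace transforms. Let $P$ be a law on $[0,\infty)$ and let $Q\sim P$. We say that a r.v. $\psi$, defined jointly with $Q$, *represents* the function $\varphi$ if
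$$\mathbb E[\psi e^{-\beta Q}]=\varphi(\beta)\,\mathbb E[e^{-\beta Q}]\qquad\text{for all }\beta\ge0.$$
Let $\|\varphi\|_P$ be the infimum of $\|\psi\|_2$ over all representations. If $\psi$ represents $\varphi$, then so does $\mathbb E[\psi\mid Q]$. By uniqueness of Laplace transforms, this is the only representation that is a function of $Q$, and it attains the infimum.

It follows that $\|\cdot\|_P$ satisfies the triangle inequality and that $\|1\|_P=1$. Multiplying independent representations gives
$$\|\varphi\varphi'\|_{P*P'}\le\|\varphi\|_P\,\|\varphi'\|_{P'}.\tag{7}$$
This is the projection argument behind Stam's inequality [18].

For $s>0$ put $w_s(\beta)=\beta/(1+s\beta)$. Let $\mathsf G(\alpha,\nu,s)$ be the law with Laplace transform $(1+s\beta)^{-\alpha}e^{-\nu w_s(\beta)}$. If $u$ is standard Gaussian in $\mathbb R^{m}$, then $\frac12|b-\sqrt su|^2$ has law $\mathsf G(m/2,|b|^2/2,s)$.

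**Lemma C.2.** *Let $P=\mathsf G(\alpha,\nu,s)$, and let $k,J$ be integers with $1\le k\le J<\alpha$. Then*
$$\|w_s^k\|_P^2\le\binom Jk^{-1}\Big(\frac{J}{(\alpha-J)s^2+2\nu s}\Big)^k.$$

*Proof.* First let $k=J=1$. Write $Q=s\gamma$, where $\mathsf K$ is Poisson with mean $\nu/s$ and, given $\mathsf K$, the r.v. $\gamma$ is gamma with shape $\alpha+\mathsf K$ and unit scale. Put
$$\psi_1=\frac1s\Big(1-\frac{\gamma}{\alpha+\mathsf K}\Big),\qquad\psi_2=\frac1s\Big(1-\frac{s\mathsf K}{\nu}\Big).$$
Weighting by $\gamma/(\alpha+\mathsf K)$ or by $s\mathsf K/\nu$ multiplies the Laplace transform of $Q$ by $(1+s\beta)^{-1}$. Hence both $\psi_1$ and $\psi_2$ represent $w_s$. They are orthogonal, because $\mathbb E[\psi_1\mid\mathsf K]=0$. We have $\mathbb E\psi_2^2=1/(\nu s)$ and, using $t\le e^{t-1}$,
$$\mathbb E\psi_1^2=\frac1{s^2}\,\mathbb E\frac1{\alpha+\mathsf K}=\frac1{s^2}\int_0^1t^{\alpha-1}e^{-\nu(1-t)/s}\,\mathrm dt\le\frac1{(\alpha-1)s^2+\nu s}.$$
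The best convex combination of $\psi_1$ and $\psi_2$ has second moment at most $1/((\alpha-1)s^2+2\nu s)$. If $\nu=0$, use $\psi_1$ alone.

In general, write $Q$ as a sum of $J$ independent r.v.'s with law $\mathsf G(\alpha/J,\nu/J,s)$. Take independent representations $\psi^1,\dots,\psi^J$ of $w_s$ as above. They are centred, since $w_s(0)=0$. The products of $k$ distinct $\psi^i$ are therefore mutually orthogonal, and each represents $w_s^k$. Their average gives the bound. ∎

### C.2. Upper bound

Fix a model in $\mathcal L(d,L)$. Let $G=[T\ B]$ and $a=Ge_1$, so that $\Gamma=GG^\top$. Let $x$ denote the first coordinate of a prior sample and $W$ the log-likelihood of that sample. For $\beta>-1/L$, Gaussian integration gives
$$\log\mathbb E[e^{sx+\beta W}\mid Y]=\Lambda(\beta)+s\,\theta(\beta)+\tfrac{s^2}2e_1^\top(I+\beta G^\top G)^{-1}e_1,\tag{8}$$
where
$$\Lambda(\beta)=-\tfrac12\log\det(I+\beta\Gamma)-\tfrac\beta2Y^\top(I+\beta\Gamma)^{-1}Y,\qquad\theta(\beta)=\beta a^\top(I+\beta\Gamma)^{-1}Y.$$
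The target is $\theta(1)$. Algorithm 2 returns $\mathcal T_q\hat\theta$, where $\hat\theta(\beta)=\sum_ix_1^ie^{\beta W^{i1}}/\sum_ie^{\beta W^{i1}}$.

*Approximation error.* By (1), $\theta(1)-\mathcal T_q\theta=a^\top p(\Gamma)(I+\Gamma)^{-1}Y$. Its second moment is
$$a^\top p(\Gamma)^2(I+\Gamma)^{-1}a=e_1^\top(\omega p^2)(G^\top G)\,e_1\le\max_{[0,L]}\omega p^2.\tag{9}$$

*Sampling error.* In this paragraph, $\mathcal O(\cdot)$ bounds on functions of $Y$ hold in every $L^r$ with $r<\infty$, uniformly over $\mathcal L(d,L)$. The Taylor coefficients of $\Lambda$ are $\mathcal O(d)$, and those of the other two terms in (8) are $\mathcal O(1)$. Also,
$$\Lambda''(0)=\tfrac12\operatorname{tr}\Gamma^2+Y^\top\Gamma Y=v_dd+\mathcal O(\sqrt d),\qquad v_d:=\tfrac1d\operatorname{tr}\big(\Gamma+\tfrac32\Gamma^2\big)\le v.$$
Put $\zeta=(W-\mathbb E[W\mid Y])/\sqrt d$. Each conditional cumulant of $(x,\zeta)$, and hence each conditional moment, is within $\mathcal O(d^{-1/2})$ of its value under $\mathcal N(0,1)\otimes\mathcal N(0,v_d)$.

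The quantity $d^{-j/2}[\beta^j]\hat\theta$ equals $[t^j]\{\sum_ix_1^ie^{t\zeta^i}/\sum_ie^{t\zeta^i}\}$. This is a fixed polynomial in the sample means of $\zeta^l$ and $x\zeta^l$, $l\le j$. The same polynomial, evaluated at the conditional means, gives $d^{-j/2}[\beta^j]\theta$. Applying Lemma C.1 conditionally on $Y$, we obtain
$$d^{-j/2}[\beta^j](\hat\theta-\theta)=\frac1n\sum_{i=1}^n\chi_j(x_1^i,\zeta^i)+\mathcal O_{L^2}(1/n),$$
where
$$\chi_j(x,\zeta)=[t^j]\frac{(x-\theta(t/\sqrt d))\,e^{t\zeta}}{\mathbb E[e^{t\zeta}\mid Y]}.$$
Given $Y$, the r.v. $\chi_j$ is centred and its variance is a fixed polynomial in the conditional moments of $(x,\zeta)$. Under the product Gaussian law, $\chi_j$ becomes $x\,[t^j]e^{t\zeta-v_dt^2/2}$, whose variance is $v_d^j/j!$. Hence $\mathbb E\chi_j^2=v_d^j/j!+\mathcal O(d^{-1/2})$.

Since $n\sim cd^k$, the terms of $\mathcal T_q(\hat\theta-\theta)$ with $j<k$ tend to zero in $L^2$, and so does the remainder for $j=k$. The one remaining term is orthogonal to all functions of $Y$. Its second moment is at most $p_k^2d^kv^k/(k!\,n)+o(1)=\sigma^2p_k^2+o(1)$. Adding (9) gives $\limsup\mathcal R(n,d)^2\le\Phi_k(\sigma^2)$.

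### C.3. A least favourable model

Let $p$ and $\mu=\sum_{i=1}^m\mu_i\delta_{\lambda_i}$ be as in Lemma B.2, and fix $\vartheta\in(0,1)$. Define
$$\Gamma_0=\operatorname{diag}(\lambda_i),\qquad a_i=\sqrt{\vartheta\lambda_i\mu_i},\qquad S_0=\Gamma_0-aa^\top,\qquad\Delta=p(\Gamma_0)a.$$
Since $a^\top\Gamma_0^{-1}a=\vartheta<1$, the matrix $S_0$ is positive definite. We change to an orthonormal basis in which $S_0=\operatorname{diag}(s_1,\dots,s_m)$, with $0<s_l\le L$.

For any function $\varphi$ we have $a^\top\varphi(\Gamma_0)a=\vartheta\int\lambda\varphi\,\mathrm d\mu$. By (6),
$$a^\top(I+\Gamma_0)^{-1}\Delta=\vartheta\,\Phi_k(\sigma^2),\qquad\Delta^\top(I+\Gamma_0)^{-1}\Delta=\vartheta\int\omega p^2\,\mathrm d\mu.\tag{10}$$
By induction on $j$, the vector $(LI-S_0)^ja-(-\Gamma_0)^ja$ lies in the span of $\{\Gamma_0^ia:i<j\}$. So (5) gives
$$\sum_{l=1}^ma_l\Delta_l(L-s_l)^j=\begin{cases}0,&0\le j\le k-2,\\(-1)^k\vartheta\sigma^2p_k,&j=k-1.\end{cases}\tag{11}$$

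Let $J=\lfloor\sqrt d\rfloor$, $d_0=d-m(J+1)$ and $s_0=L$. For large $d$, consider the model with $d_x=1$, $Z=U$ and observation $Y=(\xi,Y^0,\dots,Y^m)$, where
$$\xi=aX+S_0^{1/2}U^\circ+V^\circ,\qquad Y^l=\sqrt{s_l}\,U^l+V^l .$$
Here $Y^0\in\mathbb R^{d_0}$ and $Y^l\in\mathbb R^J$ for $l\ge1$. This model belongs to $\mathcal L(d,L)$. Its posterior is $\mathcal N(\theta,\tau)$, with $\theta=a^\top(I+\Gamma_0)^{-1}\xi$ and a constant $\tau>0$. The large block $Y^0$ adds noise to the log-likelihood, and the small blocks hide the values $\xi_l^2$.

Put $r_0=|Y^0|^2$ and $r_l=\xi_l^2+|Y^l|^2$ for $l\ge1$. Given $Y$ and $x^i=x$, the r.v. $-W^{ij}$ has law
$$P=P_0*P_1*\dots*P_m,\qquad P_0=\mathsf G\big(\tfrac{d_0}2,\tfrac{r_0}2,L\big),\qquad P_l=\mathsf G\big(\tfrac{J+1}2,\nu_l,s_l\big),\tag{12}$$
where $\nu_l=\frac12(r_l-2xa_l\xi_l+x^2a_l^2)$. Note that $\nu_l\ge0$ whenever $\xi_l^2\le r_l$.

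Let $\partial$ denote differentiation with respect to $\xi$ in the direction $\Delta$, with $r=(r_0,\dots,r_m)$ held fixed. The density of $P$ is a mixture of uniformly bounded densities that are positive on $(0,\infty)$, with Poisson weights of means $\nu_l/s_l$. It can therefore be differentiated term by term, both pointwise and in $L^1$. Let $\psi^{ij}$ be the derivative $\partial$ of its logarithm, evaluated at $-W^{ij}$.

**Lemma C.3.** *Given $Y$ and the states $x^i$, the r.v.'s $\psi^{ij}$ are independent and centred. Moreover,*
$$\limsup_{d\to\infty}\ d^k\,\mathbb E(\psi^{ij})^2\le\frac{k!}{v^k}\,\vartheta^2\sigma^4p_k^2.$$

*Proof.* Since $\partial\nu_l=-xa_l\Delta_l$, differentiating the Laplace transform of (12) shows that $\psi^{ij}$ represents $x\sum_la_l\Delta_lw_{s_l}$ under $P$. Taking $\beta=0$ shows that it is centred. Independence follows from that of the $W^{ij}$.

Iterating the identity $w_s=w_L+(L-s)w_Lw_s$ gives
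$$w_s=\sum_{j=1}^k(L-s)^{j-1}w_L^j+(L-s)^kw_L^kw_s.$$
By (11), the powers below $k$ cancel in the sum over $l$:
$$\sum_la_l\Delta_lw_{s_l}=(-1)^k\vartheta\sigma^2p_k\,w_L^k+\sum_la_l\Delta_l(L-s_l)^k\,w_L^kw_{s_l}.$$
The first-order case of Lemma C.2 gives $\|w_{s_l}\|_{P_l}=\mathcal O(J^{-1/2})$, uniformly in $\nu_l$. Since $\psi^{ij}$ is conditionally a function of $W^{ij}$, it attains the norm $\|\cdot\|_P$. By (7),
$$\mathbb E[(\psi^{ij})^2\mid Y,x^i=x]\le x^2\,\|w_L^k\|_{P_0}^2\big(\vartheta\sigma^2|p_k|+\mathcal O(J^{-1/2})\big)^2.$$
Lemma C.2 also gives
$$d^k\|w_L^k\|^2_{P_0}\le J^k\binom Jk^{-1}\Big(\frac{d}{(d_0/2-J)L^2+r_0L}\Big)^k.$$
The right-hand side is uniformly bounded for large $d$. It converges in probability to $k!/v^k$, because $r_0/d\to1+L$. Taking expectations completes the proof. ∎

### C.4. Lower bound

The next proposition, with $f(x)=x$, completes the proof of Theorem 3.2.

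**Proposition C.4.** *Let $n/d^k\to c$, and let $f:\mathbb R\to\mathbb R$ be the identity or a bounded measurable function. For every sequence of estimators with budget $n$,*
$$\liminf_{d\to\infty}\ \sup_{\mathcal M\in\mathcal L(d,L),\ d_x=1}\|\hat\theta-\pi_Y(f)\|_2^2\ge\big(\mathbb E[Xf(X)]\big)^2\,\Phi_k(\sigma^2).$$

*Proof.* We first remove the dependence of the estimator on the direction of $Y$. Let $(T,B)$ be the matrices of the model in C.3. For orthogonal $O$, the model $(OT,OB)$ is also in the class. Its observation is $OY$, and its record and posterior are those of the original model.

Average the risk over a Haar-distributed $O$. Given $(Y,\mathcal D)$, the vector $OY$ is uniform on the sphere of squared radius $\sum_lr_l$. Hence the worst-case risk is at least the risk, in the model of C.3, of a randomised function of $(r,\mathcal D)$. By Jensen's inequality we may remove the randomisation. So let $\hat\theta=\hat\theta(r,\mathcal D)$, and assume that its risk is finite.

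We now use the van Trees argument [11]. Let $\phi_l$ be the density of $|Y^l|^2$, which is a scaled chi-square density. The joint density $\varrho$ of $(\xi,r,\mathcal D)$ is the product of $\mathcal N(\xi;0,I+\Gamma_0)$, of $\phi_0(r_0)\prod_{l\ge1}\phi_l(r_l-\xi_l^2)$, and of the conditional density of the record. For $J>4$ and fixed $(r,\mathcal D)$, it is continuously differentiable on the box $\{\xi:\xi_l^2\le r_l\}$ and vanishes on its boundary. Integration by parts in $\xi$ gives
$$\mathbb E\big[(\hat\theta-\pi_Y(f))\,\partial\log\varrho\big]=\mathbb E\,\partial\pi_Y(f),\tag{13}$$
where
$$\partial\log\varrho=-\Delta^\top(I+\Gamma_0)^{-1}\xi-2\sum_{l=1}^m\xi_l\Delta_l\frac{\phi_l'}{\phi_l}(|Y^l|^2)+\sum_{i,j}\psi^{ij}.$$

The three terms are orthogonal. The second has variance $\mathcal O(1/J)$, because the location Fisher information of the $\chi^2_J$ law is $1/(2J-8)$. By (10), Lemma C.3 and $NM\le n$,
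$$\limsup_{d\to\infty}\mathbb E(\partial\log\varrho)^2\le\vartheta\int\omega p^2\,\mathrm d\mu+\vartheta^2\sigma^2p_k^2\le\vartheta\,\Phi_k(\sigma^2).\tag{14}$$
The finiteness of this moment also justifies the use of Fubini's theorem in (13).

Since $\pi_Y=\mathcal N(\theta,\tau)$, we have $\partial\pi_Y(f)=\tau^{-1}\mathbb E[f(X)(X-\theta)\mid Y]\,\partial\theta$. Moreover, $\mathbb E[\theta\mid X]=(1-\tau)X$, and $\partial\theta=\vartheta\Phi_k(\sigma^2)$ by (10). The right-hand side of (13) therefore equals $\mathbb E[Xf(X)]\,\vartheta\Phi_k(\sigma^2)$. Apply the Cauchy–Schwarz inequality to (13), use (14), and let $\vartheta\uparrow1$. ∎

### C.5. Proof of Corollary 3.3

By Lemma B.1, $\Phi_k(\sigma^2)\to E_k^2$ as $\sigma^2\to0$. The same lemma gives $\Phi_k\le E_{k-1}^2$, because $\mathcal P_{k-1}\subset\mathcal P_k$. As $\sigma^2\to\infty$, the minimisers in (2) therefore stay bounded and their coefficient $p_k$ tends to zero. Their limit points lie in $\mathcal P_{k-1}$, so $\Phi_k(\sigma^2)\to E_{k-1}^2$.

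The error $\mathcal R(n,d)$ is nonincreasing in $n$. Let $d^k\ll n\ll d^{k+1}$. Comparison with the budgets $cd^{k+1}$, as $c\to0$, gives $\liminf\mathcal R\ge E_k$. For $k\ge1$, comparison with the budgets $cd^k$, as $c\to\infty$, gives $\limsup\mathcal R\le E_k$. For $k=0$, use $\hat\theta=0$ and (9) with $p=1$. This proves part 1.

The function $\Phi_k$ is a minimum of nondecreasing affine functions of $\sigma^2$, so it is concave and nondecreasing. It is thus continuous on $(0,\infty)$, and strictly increasing while it is below $E_{k-1}^2$. Part 2 follows from Theorem 3.2 and monotonicity in $n$. ∎

### C.6. Disclosure of the nuisance samples

We prove the last claim of Remark 4. Fix $d$, $N$ and $M$. In the randomly rotated model of C.4, replace the $d\times d$ matrix $B$ by $BO'$, where $O'$ is a uniformly distributed $d\times d_z$ matrix with orthonormal rows. Neither the law of $Y$ nor the posterior depends on $O'$.

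Let $\mathbf u$ be the $d_z\times NM$ matrix of nuisance samples. Given $\mathbf u$, the matrix $O'\mathbf u$ has the law of $O''(\mathbf u^\top\mathbf u)^{1/2}$, where $O''$ consists of the first $NM$ columns of $O'$. As $d_z\to\infty$, we have $\mathbf u^\top\mathbf u/d_z\to I$ in probability, and $\sqrt{d_z}\,O''$ converges in total variation to a matrix of i.i.d. standard Gaussian entries [9].

The experiment therefore approaches, in total variation, that of C.4 with an independent $\mathbf u$ appended. For a bounded target, the Bayes risks converge. The same holds for the posterior mean by truncation, since its law does not depend on $d_z$. Proposition C.4 was proved by bounding this Bayes risk, so its conclusion still holds. ∎

## Appendix D. Proof of Theorem 4.1

We may assume that $\|f\|_\infty=1$. Given $Y=y$ and the state $x$, the cumulant generating function of $W$ is
$$\Lambda_x(\beta)=-\tfrac12\log\det(I+\beta S)-\tfrac\beta2(y-h(x))^\top(I+\beta S)^{-1}(y-h(x)).\tag{15}$$
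For a matrix $\Pi\succeq0$, let $\pi_y^\Pi$ be the probability measure proportional to
$$\exp\{-\tfrac12(y-h(x))^\top\Pi(y-h(x))\}\,\pi_0(\mathrm dx).$$
Then $\pi_y=\pi_y^{\Pi_0}$ with $\Pi_0=(I+S)^{-1}$. Put $\tilde l(x)=\exp\{\mathcal T_q\Lambda_x\}$. By (1), the probability measure proportional to $\tilde l\,\pi_0$ is $\tilde\pi_y:=\pi_y^{q(S)}$. Let $\tilde\ell_y=\mathrm d\tilde\pi_y/\mathrm d\pi_0$, and let $\tilde\pi^N$ be the measure with normalised weights $\tilde l(x^i)$ at the points $x^i$.

**Step 1: the extrapolated posterior.** Since $1+2/L=(\rho+\rho^{-1})/2$, we have $\mathsf C_k(1+2/L)=(\rho^k+\rho^{-k})/2$. So (4) gives
$$1-\delta\le(1+s)q(s)\le1\quad\text{on }[0,L],\qquad\delta:=\frac{4\rho^k}{(1+\rho^k)^2}<1.\tag{16}$$
Thus $q(S)=(1-\delta)\Pi_0+\delta\Pi_1$, where $\Pi_1$ is a function of $S$ with $0\preceq\Pi_1\preceq\Pi_0$. Hölder's inequality, applied to the normalising constant of $\tilde\pi_y$, gives
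$$\mathrm{KL}(\pi_y\|\tilde\pi_y)\le\delta\,\mathrm{KL}(\pi_y\|\pi_y^{\Pi_1}).$$

Let $X'$ be an independent copy of $X$ and put $b=h(X)-h(X')$. Since $Y-h(X)\sim\mathcal N(0,\Pi_0^{-1})$ is independent of $b$,
$$\mathbb E\frac{\mathrm d\pi_0}{\mathrm d\pi_Y^{\Pi_1}}(X)=\mathbb E\,e^{-\frac12b^\top\Pi_1b-b^\top\Pi_1(Y-h(X))}=\mathbb E\,e^{-\frac12b^\top(\Pi_1-\Pi_1\Pi_0^{-1}\Pi_1)b}\le1.$$
By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(\pi_Y\|\pi_Y^{\Pi_1})=\mathcal I+\mathbb E\log\frac{\mathrm d\pi_0}{\mathrm d\pi_Y^{\Pi_1}}(X)\le\mathcal I.$$
Pinsker's inequality now gives
$$\mathbb E\,\pi_0(|\tilde\ell_Y-\bar\ell_Y|)\le\sqrt{2\delta\mathcal I}\le3\sqrt{\mathcal I\rho^k}.\tag{17}$$

**Step 2: the outer samples.** Let $\pi_0^N$ be the empirical measure of the $x^i$. Then
$$|\tilde\pi^N(f)-\pi_Y(f)|\le|\pi_0^N(\tilde\ell_Yf)-\pi_0(\bar\ell_Yf)|+|\pi_0^N(\tilde\ell_Y)-\pi_0(\bar\ell_Y)|.$$
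Given $Y$, each term on the right has mean at most $\pi_0(|\tilde\ell_Y-\bar\ell_Y|)+\|\bar\ell_Y\|_{L^2(\pi_0)}/\sqrt N$. Together with (17), this gives the first two terms of the bound.

**Step 3: the inner samples.** Condition on $Y=y$ and $x^i=x$, and put $\varsigma^2=d_y+|y-h(x)|^2\ge1$. By (15), each cumulant of $W$ is $\mathcal O(\varsigma^2)$. So each moment of the centred r.v. $(W-\mathbb EW)/\varsigma$ is bounded in terms of $L$ and its order.

Sample cumulants are polynomials in sample moments. By Lemma C.1, the $j$-th sample cumulant of $W^{i1},\dots,W^{iM}$ is within $C\varsigma^j/\sqrt M$ of the true cumulant in conditional $L^2$. Since $\mathbb E\varsigma^{2k}\le CD^k$,
$$\mathbb E\max_{i\le N}|\log\hat l(x^i)-\log\tilde l(x^i)|^2\le CND^k/M.$$
Interpolate linearly between the two sets of log-weights. The derivative of the weighted mean of $f$ is a covariance between $f$ and $\log\hat l-\log\tilde l$, so its absolute value is at most $\max_i|\log\hat l(x^i)-\log\tilde l(x^i)|$. Therefore
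$$\|\hat\pi^{N,M}(f)-\tilde\pi^N(f)\|_2\le C\sqrt{ND^k/M},\tag{18}$$
which gives the third term. ∎

## Appendix E. Proof of Proposition 5.1

For the lower bound, take $f(x)=\operatorname{sign}(x_1)$ and let the other coordinates of $X$ have no effect on $Y$. Then $\mathbb E[X_1f(X)]>3/4$. Apply Proposition C.4 at the budgets $cd^{k+1}$ and let $c\to0$, as in C.5.

For the upper bound we use the notation of Appendix D, with $\delta\le4\rho^k\le1/2$. Put
$$T_*=\Pi_0^{1/2}T,\qquad Y_*=\Pi_0^{1/2}Y,\qquad \Xi=(I+S)q(S)-I.$$
By (16), $-\delta I\preceq\Xi\preceq0$. We have $\pi_Y=\mathcal N(m,\Omega^{-1})$ and $\tilde\pi_Y=\mathcal N(\tilde m,\tilde\Omega^{-1})$, where
$$\Omega=I+T_*^\top T_*,\qquad\tilde\Omega=\Omega+T_*^\top\Xi T_*,\qquad\tilde\Omega(\tilde m-m)=T_*^\top\Xi\,(Y_*-T_*m).$$
The residual $Y_*-T_*m$ has covariance $(I+T_*T_*^\top)^{-1}\preceq I$, and $\tilde\Omega\succeq\Omega/2$. Hence
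$$\mathbb E(\tilde m-m)^\top\tilde\Omega(\tilde m-m)\le2\delta^2d_x.\tag{19}$$

The eigenvalues $t_i$ of $\Omega^{-1/2}\tilde\Omega\Omega^{-1/2}-I$ lie in $[-\delta,0]$, where $t-\log(1+t)\le t^2$. The formula for the KL divergence between Gaussian laws gives
$$2\,\mathbb E\,\mathrm{KL}(\pi_Y\|\tilde\pi_Y)\le\sum_i\big(t_i-\log(1+t_i)\big)+2\delta^2d_x\le3\delta^2d_x.$$
By Pinsker's inequality, $\|\pi_Y(f)-\tilde\pi_Y(f)\|_2\le\sqrt{3d_x}\,\delta\le7\sqrt{d_x}\,\rho^k$ for $\|f\|_\infty\le1$.

It remains to show that both sampling errors vanish uniformly over the models and test functions. Since $I\preceq\tilde\Omega\preceq(1+L)I$, Gaussian integration gives $\pi_0(\tilde\ell_Y^2)\le(1+L)^{d_x/2}e^{|\tilde m|^2}$. Also, $\mathbb E|\tilde m|^2\le3d_x$, by (19) and $\mathbb E|m|^2\le d_x$. The standard bound for self-normalised IS [2, Theorem 2.1], together with $\|f\|_\infty\le1$, gives
$$\mathbb E\big[|\tilde\pi^N(f)-\tilde\pi_Y(f)|^2\mid Y\big]\le4\min\{1,\pi_0(\tilde\ell_Y^2)/N\}.$$
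By Markov's inequality for $|\tilde m|^2$, the mean of the right-hand side tends to zero uniformly as $N\to\infty$. Finally, $D=d+\mathcal O(1)$ and $Nd^k/M\to0$ for the stated $N$ and $M$, so the error (18) also vanishes. ∎
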